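\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\intcone}{intcone}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lattice point counts are log-concave on residue classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $A\in\Z^{m\times n}$ have entries of absolute value at most $\Delta$. By the Brunn--Minkowski inequality, the volume of the polytope $P(b)=\{x\in\R^n: Ax\le b\}$ is a log-concave function of $b$. The number of its integer points is not. We prove that this number is \emph{exactly} log-concave on every residue class of $\Z^m$ modulo $D$, where $D$ depends only on $m$ and $\Delta$. This is a special case of a \emph{Pr\'ekopa theorem for the integer lattice}: every function that is built from log-concave sequences by products, affine substitutions, sums and maxima is log-concave on the residue classes of some modulus. The periodic convexity of integer hulls and value functions, due to Eisenbrand and Rothvoss and to Ligthart, is the case in which no sum occurs. As applications, we show that Okounkov's log-concavity conjecture for tensor product multiplicities, which is false as stated, holds on residue classes for every semisimple Lie algebra, and we give a fixed-parameter algorithm for 2-stage integer programs with a joint chance constraint. The main tool is a theorem that transfers exchange inequalities from a function to its marginals.
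\end{abstract}

\section{Introduction}

A matrix $A\in\Z^{m\times n}$ defines a family of polyhedra $P(b)=\{x\in\R^n: Ax\le b\}$. Two basic convexity statements describe how they vary with $b$. The first is about \emph{optimization}: the value $\max\{c^Tx: x\in P(b)\}$ is concave in $b$. The second is about \emph{measure}: the volume of $P(b)$ is log-concave in $b$. More generally, Pr\'ekopa's theorem~\cite{Pre73} says that every marginal of a log-concave function is log-concave. Both statements fail over the integers. For instance, the equation $x_1+2x_2=b$ has $1,1,2$ nonnegative integer solutions for $b=0,1,2$.

The first statement has recently been repaired. Eisenbrand and Rothvoss~\cite{ER} found a modulus $D$ such that the \emph{integer hull} $P(b)_I=\conv(P(b)\cap\Z^n)$ has a description whose right-hand side is affine in $b$ on each residue class $r+D\cdot\Z^m$. In particular, the integer optimum is concave on each class. This extends a theorem of Cslovjecsek et al.~\cite{CKLPP} on integer cones, and Ligthart~\cite{Lig} extended it further to separable convex objectives. This line of work has led to the proof of the 4-block conjecture~\cite{JOW,KLL}.

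\medskip
For the second statement, the known substitutes are approximate or need special structure. The Brunn--Minkowski inequalities for lattice points in~\cite{HKS,IYZ} enlarge the average body by a cube. Barvinok~\cite{Bar07} proved that the numbers of contingency tables and integer flows are log-concave up to an error factor, and raised the question of exact log-concavity. Huh et al.~\cite{HMMS} proved that Kostka numbers are log-concave along root directions. The result closest to ours is due to Leake and Mohammadi Yekta~\cite{LM}, who obtain exact log-concavity \emph{along lines} for \emph{unimodular} matrices. Without unimodularity there are counterexamples even among well-behaved polytopes~\cite{CDW,Fer}.

\subsection*{Contribution}

We show that residue classes repair the second statement as well, for every integer matrix and for all convex combinations. Call a function $g:\Z^m\to\R_{\ge0}$ \emph{log-concave modulo $D$} if
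\begin{equation}\label{eq:lc}
  g(b)\;\ge\;\prod_{j=1}^s g(b_j)^{\mu_j}
\end{equation}
whenever $b,b_1,\dots,b_s\in\Z^m$ are congruent modulo $D$ and $b=\sum_j\mu_jb_j$ with $\mu_j>0$ and $\sum_j\mu_j=1$. A \emph{log-concave sequence} is a function $f:\Z\to\R_{\ge0}$ whose support is an interval and that satisfies $f(t)^2\ge f(t-1)f(t+1)$ for all $t$. Examples are indicator functions of intervals and the binomial, geometric and Poisson distributions.

\begin{theorem}\label{thm:main}
For all $m,\Delta\in\N$ there is a number $D\le 2^{(2m\Delta)^{O(m^3)}}$ with the following property.
\begin{quote}
For every matrix $A\in\Z^{m\times n}$ with entries bounded by $\Delta$ in absolute value and all log-concave sequences $f_1,\dots,f_n$, the function
\begin{equation}\label{eq:Z}
  Z(b)=\sum_{x\in\Z^n,\;Ax=b}f_1(x_1)\cdots f_n(x_n)
\end{equation}
is log-concave modulo $D$, provided that its values are finite.
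\end{quote}
\end{theorem}

Inequality~\eqref{eq:lc} has no error term, and $b$ does not have to be large or generic. The modulus depends neither on $n$ nor on the weights.

\begin{remark}\label{rem:limit}
Periodic convexity is a limiting case of Theorem~\ref{thm:main}. Let $f_i=e^{-t\varphi_i}$, where $\varphi_i$ is convex and finite only on a bounded interval. For $t\to\infty$, the quantity $-\frac1t\log Z(b)$ tends to $\min\{\sum_i\varphi_i(x_i):Ax=b,\ x\in\Z^n\}$. Hence this value function is convex on residue classes, which is the theorem of~\cite{Lig} with a larger modulus. For the matrix $(A\;I)$ and linear objectives one obtains $\sum_j\mu_jP(b_j)_I\subseteq P(b)_I$. So for $b\equiv r$, the hull $P(b)_I$ is a slice of the single polyhedron $\conv\{(x,b')\in\Z^{n+m}: Ax\le b',\ b'\equiv r\}$, which is the affine description of~\cite{ER}. A modulus that is doubly exponential in $m$ is necessary already in this limit, see~\cite{Lig}.
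\end{remark}

The proof allows sums and maxima to be nested in any order. Consider the following operations on nonnegative functions on integer lattices, where $U,A$ are integer matrices and $u$ is an integer vector.
\begin{enumerate}[(O1)]
\item \emph{Products and powers:} $f\cdot g$, and $f^p$ for real $p>0$.
\item \emph{Affine substitution:} $x\mapsto f(Ux+u)$.
\item \emph{Summation:} $b\mapsto\sum_{Ax=b}f(x)$.
\item \emph{Maximization:} $b\mapsto\sup_{Ax=b}f(x)$.
\end{enumerate}
Empty sums and suprema are $0$. We allow (O3) and (O4) only if all resulting values are finite.

\begin{theorem}[Discrete Pr\'ekopa theorem]\label{thm:calculus}
Every function that is obtained from log-concave sequences by finitely many operations \emph{(O1)--(O4)} is log-concave modulo some $D\in\N$. The number $D$ can be computed from the sequence of operations and the matrices that occur in them. It does not depend on the log-concave sequences, the exponents $p$ or the vectors $u$.
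\end{theorem}

One cannot start from arbitrary log-concave functions of several variables. If we sum the indicator function of the strip $|y-\sqrt2\,x|\le 1/4$ over $y\in\Z$, then the support of the result has gaps in every residue class of every modulus.

\subsubsection*{Applications}

\noindent
i) The number of integer points in $P(b)$ is log-concave on residue classes. This gives a \emph{Brunn--Minkowski inequality} for lattice points in Minkowski sums of rational polytopes, with no enlargement. The same holds for the number of points in the slices of an integer cone. See Section~\ref{sec:BM}.

\medskip\noindent
ii) Okounkov~\cite{Ok03} conjectured that the \emph{Littlewood--Richardson coefficients} are log-concave in their three weights. Chindris, Derksen and Weyman~\cite{CDW} disproved this. In Section~\ref{sec:LR} we show that the conjectured inequalities do hold on every coset of a sublattice of finite index, and that this is so for all semisimple Lie algebras.

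\medskip\noindent
iii) Pr\'ekopa's theorem implies that \emph{chance constraints} with continuous log-concave noise define convex sets. In Section~\ref{sec:CC} we prove an analogue for integer noise and integer recourse, and derive a fixed-parameter algorithm for chance-constrained 2-stage integer programs. As in~\cite{ER}, the coefficients of the first-stage variables may be large.

\medskip\noindent
iv) Along lines, counting needs no larger modulus than feasibility does. For example, the number of subgraphs of a graph with degree sequence $d$ is log-concave along lines modulo~$2$. See Section~\ref{sec:lines}.

\subsubsection*{Proof idea}

Inequality~\eqref{eq:lc} is often tight, and thin polytopes have lattice point counts far from their volume. We therefore do not compare with the continuous theory. Instead we work with \emph{exchange inequalities}
\begin{equation}\label{eq:E}
  f(x)\,f(x+z)\;\le\;f(x+w)\,f(x+z-w)\qquad\text{for all }x.
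\end{equation}
Such inequalities pass directly from $f$ to its maxima over fibers. The central step, Theorem~\ref{thm:transfer}, is that they also pass to sums over fibers, although the exchange need not be injective. We show that squaring a minimal counterexample makes it worse. Repeated squaring then turns the sum into a maximum, for which there is no counterexample. This builds on a pair counting argument of Csikv\'ari and Imolay~\cite{CI}, which is also the tool of~\cite{LM}.

It remains to find a system of exchange inequalities that survives (O1)--(O4) and implies~\eqref{eq:lc}. For the last implication we follow the outline of Ligthart~\cite{Lig}, who combines pairwise exchanges with convexity along lines.

\section{Conformal decompositions and exchange inequalities}\label{sec:prelim}

For real vectors $u,v$ of the same length we write $u\sqsubseteq v$ if each $u_i$ lies between $0$ and $v_i$. We write $\|L\|_\infty$ for the largest absolute value of an entry of $L$.

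Let $L$ be an integer matrix with $n$ columns and rank $n$. A \emph{circuit} of $L$ is a primitive vector $g\in\Z^n$ that is orthogonal to $n-1$ linearly independent rows of $L$. Cramer's rule gives $\|g\|_\infty\le(n\|L\|_\infty)^n$. The following fact is standard, see e.g.~\cite{Sch86}.

\begin{lemma}\label{lem:conf}
For every $z\in\R^n$ there are a matrix $G$, consisting of at most $n$ circuits of $L$, and a vector $\alpha\ge0$ such that $z=G\alpha$ and $LG\beta\sqsubseteq Lz$ for all $0\le\beta\le\alpha$.
\end{lemma}

\begin{proof}
Let $C$ be the cone of all $x$ with $(Lx)_i\ge0$ whenever $(Lz)_i\ge0$ and $(Lx)_i\le0$ whenever $(Lz)_i\le0$. It is pointed, and its extreme rays are spanned by circuits. Carath\'eodory's theorem provides $G$ and $\alpha$ with all columns of $G$ in $C$. For $0\le\beta\le\alpha$, both $G\beta$ and $z-G\beta$ lie in $C$.
\end{proof}

We say that $f:\Z^n\to\R_{\ge0}$ \emph{admits the exchange} $(z,w)\in\Z^n\times\Z^n$ if~\eqref{eq:E} holds. The functions that admit a given exchange are closed under products, positive powers and translations. They are also closed under the reflection $x\mapsto-x$, as one sees by substituting $-x-z$ for $x$ in~\eqref{eq:E}. A log-concave sequence admits $(z,w)$ whenever $w$ lies between $0$ and $z$. Hence
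\begin{equation}\label{eq:sep}
\text{a product $f_1(x_1)\cdots f_n(x_n)$ of log-concave sequences admits $(z,w)$ for all $w\sqsubseteq z$.}
\end{equation}

\subsubsection*{The type of a function}

A \emph{type} in dimension $n$ is a triple $(L,M,T)$, where $M,T\in\N$ and $L$ is an integer matrix with $n$ columns whose rows include the unit vectors. A function $f:\Z^n\to\R_{\ge0}$ \emph{has type} $(L,M,T)$ if it admits every exchange $(z,w)$ with
\begin{equation}\label{eq:type}
  z\in\Z^n,\qquad w\in M\cdot\Z^n,\qquad T\cdot Lw\sqsubseteq Lz .
\end{equation}
By~\eqref{eq:sep}, products of log-concave sequences have type $(I,1,1)$. The property becomes weaker if we add rows to $L$, replace $M$ by a multiple, or increase $T$. In particular, two functions on $\Z^n$ that each have a type also have a common type.

\section{Proof of the main theorem}

\subsection{Warmup --- Counting points in a box}

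We first show, in a simple case, how an existence statement turns into a counting statement. The argument is that of~\cite{CI,LM}, and we only point out that unimodularity can be replaced by the hypothesis below. The later proofs do not depend on this subsection.

\begin{proposition}
Let $A\in\Z^{m\times n}$ and $b,d,d'\in\Z^m$. Suppose that for every $z\in\Z^n$ with $Az=d$ there is an integer vector $w\sqsubseteq z$ with $Aw=d'$. Let $\ell,u\in\Z^n$ satisfy $A(\ell+u)=2b+d$. Then the box $\ell\le x\le u$ contains at least as many integer solutions of $Ax=b+d'$ as of $Ax=b$.
\end{proposition}

\begin{proof}
Let $N$ count the solutions for $b$ and $N'$ those for $b+d'$. Suppose that $N\ge1$ and let $x$ be a solution for $b$. Its mirror image $\ell+u-x=x+z$ lies in the box, and $Az=d$. So $x+w$ is a solution for $b+d'$, and $N'\ge1$.

Now let $k\ne0$ be an integer vector with $Ak=0$. The points $x$ for which both $x$ and $x+k$ lie in the box form a smaller box, whose bounds sum to $\ell+u-k$. By induction on the number of integer points, the claim holds for that box. Summing over $k$ counts ordered pairs of distinct solutions and gives $N(N-1)\le N'(N'-1)$. Since $N'\ge1$, we get $N\le N'$.
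\end{proof}

\subsection{Exchange inequalities for marginals}

The next theorem applies to arbitrary weights, and it makes no assumption on how $w$ depends on $z$.

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $f:\Z^n\to\R_{\ge0}$ have finite support, let $A\in\Z^{m\times n}$ and let $d,d'\in\Z^m$. Suppose that for every $z\in\Z^n$ with $Az=d$ there is a $w(z)\in\Z^n$ with $Aw(z)=d'$ such that $f$ admits the exchange $(z,w(z))$. Then $Z(b)=\sum_{Ax=b}f(x)$ admits the exchange $(d,d')$.
\end{theorem}

\begin{proof}
Fix $b\in\Z^m$ and the map $z\mapsto w(z)$. For a finitely supported $h:\Z^n\to\R_{\ge0}$ put
\[
  S(h)=\sum_{Ax=b}h(x)\qquad\text{and}\qquad S'(h)=\sum_{Ax=b+d'}h(x).
\]
Let $\mathcal H$ be the set of all such $h$ that admit all the exchanges $(z,w(z))$ and are \emph{symmetric}, in the sense that there is an $s\in\Z^n$ with $As=2b+d$ and $h(s-x)=h(x)$ for all $x$.

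For each $s$ with $As=2b+d$, the function $f^{(s)}(x)=f(x)f(s-x)$ lies in $\mathcal H$. Grouping pairs of points by their sum $s$ gives
\[
  Z(b)\,Z(b+d)=\sum_sS(f^{(s)})\qquad\text{and}\qquad Z(b+d')\,Z(b+d-d')=\sum_sS'(f^{(s)}).
\]
It therefore suffices to prove that $S(h)\le S'(h)$ for all $h\in\mathcal H$.

We begin with a weak bound. Let $h\in\mathcal H$ be nonzero and symmetric with respect to $s$, and let $Ax=b$. Then $z=s-2x$ satisfies $Az=d$. With $w=w(z)$ we have
\[
  h(x)^2=h(x)\,h(x+z)\le h(x+w)\,h(s-x-w)=h(x+w)^2 .
\]
Since $A(x+w)=b+d'$, every term of $S(h)$ is at most $S'(h)$. Hence
\begin{equation}\label{eq:weak}
  S(h)\le|\supp h|\cdot S'(h).
\end{equation}

Now suppose that some $h\in\mathcal H$ has $S(h)>S'(h)$, and choose one with $|\supp h|$ minimal. Put $\rho(h)=S'(h)/S(h)<1$. For $k\in\Z^n$ with $Ak=0$ define $h_k(x)=h(x)h(x+k)$. This function admits the exchanges, and it is symmetric with respect to $s-k$, because
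\[
  h_k(s-k-x)=h(s-k-x)\,h(s-x)=h(x+k)\,h(x).
\]
So $h_k\in\mathcal H$. Grouping pairs of points by their difference $k$ gives
\[
  S(h)^2=\sum_kS(h_k)\qquad\text{and}\qquad S'(h)^2=\sum_kS'(h_k).
\]
For $k\ne0$, the support of $h_k$ is a proper subset of $\supp h$, since it misses every point of $\supp h$ that maximizes $k^Tx$. Minimality gives $S(h_k)\le S'(h_k)$ for these $k$. The remaining term is $h_0=h^2$, and so
\[
  0<S(h)^2-S'(h)^2\le S(h^2)-S'(h^2).
\]
Thus $h^2$ is again a counterexample of minimal support. Since $S(h^2)\le S(h)^2$, we also obtain
\[
  1-\rho(h)^2=\frac{S(h)^2-S'(h)^2}{S(h)^2}\le\frac{S(h^2)-S'(h^2)}{S(h^2)}=1-\rho(h^2).
\]
Repeating the argument yields $\rho(h^{2^j})\le\rho(h)^{2^j}$, which tends to $0$. But all these powers have the same support, so~\eqref{eq:weak} gives $\rho(h^{2^j})\ge1/|\supp h|$. This is a contradiction.
\end{proof}

\begin{remark}
For a coordinate projection $A$ and $w(z)=\max\{z,0\}$, Theorem~\ref{thm:transfer} is the known fact that marginals of log-supermodular functions are log-supermodular~\cite{KR}. The case $w(z)=\lfloor z/2\rfloor$ follows from~\cite{HKS}. Those results use that $w$ is monotone, which we cannot guarantee for the map constructed next.
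\end{remark}

We now verify the hypothesis of Theorem~\ref{thm:transfer} for functions that have a type. The use of basic solutions here is in the spirit of the decomposition lemmas for block-structured integer programs in~\cite{CKLPP,Klein}.

\begin{lemma}\label{lem:lift}
From a type $(L,M,T)$ in dimension $n$ and a matrix $A\in\Z^{m\times n}$ one can compute a type $(L',M',T')$ in dimension $m$ with the following property. For all $z\in\Z^n$ and $d'\in M'\cdot\Z^m$ with $T'\cdot L'd'\sqsubseteq L'Az$, there is a $w\in M\cdot\Z^n$ with $Aw=d'$ and $T\cdot Lw\sqsubseteq Lz$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the finite set of nonsingular $m\times m$ matrices in which every column is a unit vector or has the form $Ag$ for a circuit $g$ of $L$. Let $L'$ consist of the rows of all the integer matrices $\det(B)B^{-1}$ with $B\in\mathcal B$. These include the unit vectors. Put
\[
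  M'=M\cdot\lcm\{|\det B|:B\in\mathcal B\}\qquad\text{and}\qquad T'=nT.
\]

Let $z$ and $d'$ be as in the statement. If $Az=0$, then $d'=0$ and we take $w=0$. Otherwise write $z=G\alpha$ as in Lemma~\ref{lem:conf}. The polyhedron $\{\beta\ge0:AG\beta=Az\}$ contains $\alpha$ and has dimension at most $n-1$. So $\alpha$ is a convex combination of at most $n$ of its vertices plus a nonnegative vector. One of these vertices has weight at least $1/n$. Call it $\beta^*$, so that $\beta^*\le n\alpha$.

The columns of $AG$ indexed by $J=\supp\beta^*$ are linearly independent. Extend them by unit vectors to a matrix $B\in\mathcal B$. Then $B^{-1}Az=(\beta^*_J,0)$, and the assumption on $d'$ implies
\[
  T'\cdot B^{-1}d'\sqsubseteq(\beta^*_J,0).
\]
Hence $B^{-1}d'=(\beta_J,0)$ for a vector $\beta$ that is supported in $J$ and satisfies $0\le T\beta\le\beta^*/n\le\alpha$. The entries of $\beta$ are integer multiples of $M$, because those of $d'$ are multiples of $M\det(B)$. The vector $w=G\beta$ thus lies in $M\cdot\Z^n$ and satisfies $Aw=d'$. Finally, $T\cdot Lw\sqsubseteq Lz$ by Lemma~\ref{lem:conf}.
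\end{proof}

\begin{corollary}\label{cor:marg}
If $f$ has type $(L,M,T)$, then the functions obtained from $f$ by \emph{(O3)} and \emph{(O4)} have the type $(L',M',T')$ from Lemma~\ref{lem:lift}.
\end{corollary}

\begin{proof}
Let $d\in\Z^m$ and $d'\in M'\cdot\Z^m$ satisfy $T'\cdot L'd'\sqsubseteq L'd$. For each $z$ with $Az=d$, Lemma~\ref{lem:lift} provides a $w(z)$ with $Aw(z)=d'$ that satisfies~\eqref{eq:type}.

For (O4), take the supremum of~\eqref{eq:E} over all $x,z$ with $Ax=b$ and $Az=d$. For (O3), multiply $f$ by the indicator function of $[-N,N]^n$. The product has finite support and still has type $(L,M,T)$. Apply Theorem~\ref{thm:transfer} to it and let $N\to\infty$.
\end{proof}

\subsection{From exchange inequalities to residue classes}

In this subsection $f:\Z^m\to\R_{\ge0}$ has type $(L,M,T)$, where we may assume $T\ge2$. We write $F=-\log f$, with values in $\R\cup\{+\infty\}$. We first treat lines.

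\begin{lemma}\label{lem:line}
For all $x\in\Z^m$, $e\in MT\cdot\Z^m$ and integers $0<p<q$ one has
\[
  q\,F(x+pe)\le(q-p)\,F(x)+p\,F(x+qe).
\]
\end{lemma}

\begin{proof}
Let $u=e/T$ and $\varphi(t)=F(x+tu)$. The exchange $((t-s)u,\,u)$ gives
\begin{equation}\label{eq:phi}
  \varphi(s+1)+\varphi(t-1)\le\varphi(s)+\varphi(t)\qquad\text{for integers $s,t$ with }t-s\ge T.
\end{equation}
We may assume that $\varphi(0)$ and $\varphi(qT)$ are finite. Using~\eqref{eq:phi} with $t=qT$ and increasing $s$ shows that $\varphi$ is finite on $\{0,\dots,(q-1)T\}$. Using it with $s=0$ and decreasing $t$ shows that $\varphi$ is finite on $\{T,\dots,qT\}$. As $q\ge2$, these two sets cover $\{0,\dots,qT\}$.

With $t=s+T+1$, inequality~\eqref{eq:phi} now reads
\[
  \varphi(s+1)-\varphi(s)\le\varphi(s+T+1)-\varphi(s+T)\qquad\text{for }0\le s<(q-1)T.
\]
Summing over $T$ consecutive values of $s$ shows that the sequence $\varphi(0),\varphi(T),\dots,\varphi(qT)$ is convex.
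\end{proof}

Lemma~\ref{lem:line} handles convex combinations with small denominators. Exchanges reduce the general case to this one. Let $\gamma\in\N$ bound the $\ell_\infty$-norms of the circuits of $L$, and put
\begin{equation}\label{eq:D}
  R=m\gamma T,\qquad Q=(m+1)!\,R^m,\qquad D=MT\cdot\lcm\{1,\dots,Q\}^2 .
\end{equation}

\begin{theorem}\label{thm:residue}
The function $f$ is log-concave modulo the number $D$ in~\eqref{eq:D}.
\end{theorem}

\begin{proof}
Fix $b\in\Z^m$, and write $\Phi(v)=F(b+Dv)$ for $v\in\frac1D\Z^m$. We have to show that
\begin{equation}\label{eq:goal}
  \Phi(0)\le\sum_j\mu_j\Phi(v_j)
\end{equation}
whenever $0=\sum_j\mu_jv_j$ is a convex combination of vectors $v_j\in\Z^m$ with finite values $\Phi(v_j)$. For fixed $v_j$, the admissible $\mu$ form a rational polytope, and it is enough to check its vertices. So we may assume that $\mu$ is rational and, after repeating vectors, that all $\mu_j$ are equal.

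\medskip\noindent
\emph{Step 1: Making the vectors short.}
Suppose that $\|v_i-v_j\|_\infty\ge R$ for some $i,j$. Decompose $v_i-v_j$ into at most $m$ circuits by Lemma~\ref{lem:conf}. One of them, say $g$, has coefficient at least $R/(m\gamma)=T$, and so $T\cdot Lg\sqsubseteq L(v_i-v_j)$. Therefore $f$ admits the exchange $(D(v_i-v_j),Dg)$, which means that
\[
  \Phi(v_j+g)+\Phi(v_i-g)\le\Phi(v_j)+\Phi(v_i).
\]
Replace $v_j$ and $v_i$ by $v_j+g$ and $v_i-g$. The sum of the vectors remains $0$, and the right-hand side of~\eqref{eq:goal} does not increase. Since $L$ contains the unit vectors, we have $g^T(v_i-v_j)\ge T\|g\|_2^2$. Hence the sum of the squared Euclidean norms changes by
\[
  2\|g\|_2^2-2g^T(v_i-v_j)\le-2 .
\]
After finitely many replacements, all differences have $\ell_\infty$-norm less than $R$. The average of the vectors is $0$, so at that point $\|v_j\|_\infty<R$ for all $j$.

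\medskip\noindent
\emph{Step 2: Making the denominators small.}
Replace $\mu$ by a vertex of $\{\mu\ge0:\sum_j\mu_jv_j=0,\ \sum_j\mu_j=1\}$ that minimizes the right-hand side of~\eqref{eq:goal}. Its support has size $s\le m+1$, and we number it $1,\dots,s$. Apply Cramer's rule to $s$ independent equations that include $\sum_j\mu_j=1$. It shows that $\mu_j=p_j/q$ with positive integers $p_j$ and $q=p_1+\dots+p_s\le Q$.

\medskip\noindent
\emph{Step 3: Moving along lines.}
For $l=1,\dots,s$ let
\[
  q_l=p_1+\dots+p_l\qquad\text{and}\qquad c_l=\frac{p_1v_1+\dots+p_lv_l}{q_l}.
\]
Then $c_1=v_1$, $c_s=0$ and $Dc_l\in\Z^m$. For $l\ge2$, the vector $e_l=(v_l-c_{l-1})/q_l$ satisfies
\[
  c_l=c_{l-1}+p_le_l\qquad\text{and}\qquad v_l=c_{l-1}+q_le_l.
\]
The vector $q_{l-1}q_le_l$ is integral and $q_{l-1},q_l\le Q$, so $De_l\in MT\cdot\Z^m$. Lemma~\ref{lem:line} gives
\[
  q_l\,\Phi(c_l)\le q_{l-1}\Phi(c_{l-1})+p_l\,\Phi(v_l).
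\]
By induction, $q\,\Phi(0)\le\sum_jp_j\Phi(v_j)$. This is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calculus}]
We compute a type for every function in the construction. Log-concave sequences have type $(1,1,1)$. For (O1), a common type of the factors is a type of the result. For (O2), if $f$ has type $(L,M,T)$, then $f(Ux+u)$ has type $\big(\binom{LU}{I},M,T\big)$. For (O3) and (O4) we use Corollary~\ref{cor:marg}. None of these types depends on the sequences, the exponents or the vectors $u$. Theorem~\ref{thm:residue} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the size of $D$ is left to discuss. Inequality~\eqref{eq:lc} is preserved under pointwise limits, so we may truncate the $f_i$ to finite supports. Two equal columns of $A$ can be merged by convolving their sequences, and this preserves log-concavity~\cite{KG}. So we may assume that $n\le(2\Delta+1)^m$.

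The summand in~\eqref{eq:Z} has type $(I,1,1)$, and the circuits of $I$ are the unit vectors and their negatives. The matrices in the set $\mathcal B$ of Lemma~\ref{lem:lift} therefore have entries bounded by $\Delta$. By Corollary~\ref{cor:marg}, the function $Z$ has a type $(L,M,T)$ with
\[
  \|L\|_\infty\le(m\Delta)^m,\qquad M=\lcm\{1,\dots,(m\Delta)^m\},\qquad T=(2\Delta+1)^m.
\]
In~\eqref{eq:D} we can take $\gamma=(m(m\Delta)^m)^m$. Then $D$ depends only on $m$ and $\Delta$, and $Q\le(2m\Delta)^{O(m^3)}$. The bound on $D$ follows from $\lcm\{1,\dots,N\}\le2^{O(N)}$.
\end{proof}

\section{Applications}

\subsection{Lattice points in polytopes and integer cones}\label{sec:BM}

Recall that $\intcone(W)=\{Wx:x\in\Z^n_{\ge0}\}$ for a matrix $W\in\Z^{k\times n}$.

\begin{corollary}\label{cor:count}
Each of the following functions is log-concave modulo some $D\in\N$.
\begin{enumerate}[a)]
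\item The function $b\mapsto|P(b)\cap\Z^n|$, where $A\in\Z^{m\times n}$ satisfies $P(0)=\{0\}$. Here $D$ depends only on $m$ and $\|A\|_\infty$.
\item The function $t\mapsto|(t_1K_1+\dots+t_sK_s)\cap\Z^n|$ on $\Z^s_{\ge0}$, extended by zero, where $K_1,\dots,K_s\subseteq\R^n$ are nonempty rational polytopes.
\item The function $b\mapsto|\{y\in\intcone(W):Ay=b\}|$, where $W\in\Z^{k\times n}$ and $A\in\Z^{m\times k}$, provided that its values are finite.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), apply Theorem~\ref{thm:main} to $(A\;I)$. The first $n$ sequences are constant, and the others are the indicator function of $\Z_{\ge0}$.

For b), choose a complete fan of pointed rational cones that refines the normal fans of all $K_i$. Let the rows $a_j^T$ of $A$ be integer vectors that generate its rays, scaled so that all numbers $H_{ji}=\max\{a_j^Tx:x\in K_i\}$ are integers. Then $\sum_it_iK_i=P(Ht)$ for $t\ge0$. The map $t\mapsto Ht$ preserves congruences and convex combinations, so a) applies.

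For c), the indicator function of $\intcone(W)$ arises from that of $\Z^n_{\ge0}$ by (O4). Apply (O3) to it and use Theorem~\ref{thm:calculus}.
\end{proof}

Part b) is the multiplicative Brunn--Minkowski inequality with lattice points in place of volume. Part c) says that the multigraded Hilbert function of an affine semigroup ring, normal or not, is log-concave on residue classes. Its case $A=I$ is the convexity of integer cones~\cite{CKLPP}.

Theorem~\ref{thm:main} also shows that contingency tables and integer flows satisfy the exact inequality considered by Barvinok~\cite{Bar07}, for any number of points, as long as these lie in one residue class. We do not know whether $D=1$ suffices for totally unimodular matrices. Along lines it does, by~\cite{LM}.

\subsection{Log-concavity of tensor product multiplicities}\label{sec:LR}

Let $\mathfrak g$ be a complex semisimple Lie algebra of rank $r$, and identify its weight lattice with $\Z^r$ via the fundamental weights. For dominant weights $\lambda,\mu,\nu$, let $c_{\lambda\mu}^{\nu}$ be the multiplicity of the irreducible module $V_\nu$ in $V_\lambda\otimes V_\mu$. For all other triples put $c_{\lambda\mu}^\nu=0$. In type $A$ these are the Littlewood--Richardson coefficients.

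Okounkov proved that multiplicities are log-concave asymptotically~\cite{Ok96}, and conjectured that the Littlewood--Richardson coefficients themselves are log-concave~\cite{Ok03}. The counterexamples in~\cite{CDW} show that the modulus in the next theorem cannot be $1$ in general.

\begin{theorem}
For every $\mathfrak g$ there is a $D\in\N$ such that $(\lambda,\mu,\nu)\mapsto c_{\lambda\mu}^{\nu}$ is log-concave modulo $D$ on $\Z^{3r}$.
\end{theorem}

\begin{proof}
Berenstein and Zelevinsky~\cite{BZ} proved that, for dominant weights, $c_{\lambda\mu}^\nu$ is the number of vectors $t\in\Z^N$ that satisfy a finite system of linear equations and inequalities in $(t,\lambda,\mu,\nu)$. Here $N$ is the number of positive roots, and the system has rational coefficients that depend only on $\mathfrak g$. Add the inequalities $\lambda,\mu,\nu\ge0$ and clear denominators. The indicator function of the integer solutions $(t,\lambda,\mu,\nu)$ arises from that of $\Z_{\ge0}$ by (O2) and (O1). Summing over $t$ is an operation (O3), so Theorem~\ref{thm:calculus} applies.
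\end{proof}

\subsection{2-stage integer programs with a chance constraint}\label{sec:CC}

We consider a 2-stage program whose right-hand sides are random. The first-stage vector $x$ is chosen before the noise is revealed, and the vectors $y_i$ afterwards:
\begin{equation}\tag{\textsc{CCIP}}\label{eq:CC}
\begin{gathered}
  \max\ c^Tx\qquad\text{subject to}\qquad x\in\{0,\dots,N\}^k\quad\text{and}\\
  \Pr\big[\,\forall i\in[n]\ \exists y_i\in\Z^k_{\ge0}:\ U_ix+V_iy_i=b_i+W_i\xi_i\,\big]\ge1-\varepsilon .
\end{gathered}
\end{equation}
Here $U_i,V_i,W_i\in\Z^{k\times k}$, $c,b_i\in\Z^k$, and $\varepsilon\in[0,1)$ is rational. All coordinates of the random vectors $\xi_1,\dots,\xi_n\in\Z^k$ are independent, and each has a log-concave distribution. The probability in~\eqref{eq:CC} equals
\[
  p(x)=\prod_{i=1}^np_i(b_i-U_ix),\qquad\text{where}\quad p_i(t)=\Pr[\,t+W_i\xi_i\in\intcone(V_i)\,].
\]
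We assume that the input lists the endpoints of the supports of the coordinates of the $\xi_i$. We also assume an oracle that evaluates the $k$-variate functions $p_i$ and returns rational numbers of polynomial size.

We use an algorithm of Veselov et al.~\cite{VGZC}. A real function $\psi$ on the integer points of a ball of radius $\varrho$ in $\R^k$ is \emph{discrete convic} if the following holds for all points $x,x',x_1,\dots,x_s$ of its domain: if $\psi(x_j)\le\psi(x)$ for all $j$ and $x'=x+\sum_j\alpha_j(x-x_j)$ with $\alpha_j\ge0$, then $\psi(x')\ge\psi(x)$. Their algorithm minimizes such a function in time $2^{O(k^2\log k)}(\log\varrho)^{O(1)}$, given an oracle that compares two of its values.

\begin{theorem}
Let $\Delta$ bound the absolute values of the entries of all $V_i$ and $W_i$. Then $p$ is log-concave modulo a number $D$ that depends only on $k$ and $\Delta$. Moreover, \eqref{eq:CC} can be solved in time $g(k,\Delta)$ times a polynomial of fixed degree in the input length, for a computable function $g$.
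\end{theorem}

\begin{proof}
To handle points of probability zero, define
\[
  v_i(t)=\min\{\|t+W_i\xi-V_iy\|_1:\ y\in\Z^k_{\ge0},\ \Pr[\xi_i=\xi]>0\}.
\]
Then $v_i(t)=0$ if and only if $p_i(t)>0$. The support of $\xi_i$ is the set of integer points of a box, so $v_i(t)$ is the value of an integer program in $3k$ variables. It can be computed by Lenstra's algorithm~\cite{Len}.

Both $p_i$ and $e^{-v_i}$ arise from log-concave sequences by (O1)--(O4), with matrices that are determined by $V_i$ and $W_i$. There are only finitely many pairs $(V_i,W_i)$. By Theorem~\ref{thm:calculus} we can thus compute one modulus $D=D(k,\Delta)$ for all of these functions. The maps $x\mapsto b_i-U_ix$ preserve congruences and convex combinations. Hence $p$ is log-concave modulo $D$, whatever the size of the entries of the $U_i$.

By binary search on $\theta\in\Z$, it suffices to maximize $p(x)$ over all $x\in\{0,\dots,N\}^k$ with $c^Tx\ge\theta$. Put
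\[
  v(x)=\max\{0,\theta-c^Tx\}+\sum_{j=1}^k\max\{0,-x_j,x_j-N\}+\sum_{i=1}^nv_i(b_i-U_ix).
\]
Then $e^{-v}$ is log-concave modulo $D$. Let $\psi(x)=v(x)$ if $v(x)>0$, and $\psi(x)=-p(x)<0$ otherwise. If the minimum of $\psi$ is negative, then every minimizer of $\psi$ solves the maximization problem. Otherwise no admissible $x$ has positive probability.

We claim that $\psi$ is discrete convic on each residue class. Let $x,x',x_j$ be points of one class as in the definition. Then $x$ is a convex combination of $x'$ and the $x_j$, in which $x'$ has positive weight. Since $v(x_j)\le v(x)$ for all $j$, convexity gives $v(x')\ge v(x)$. If $v(x')>0$, this implies $\psi(x')\ge\psi(x)$. If $v(x')=0$, then $v$ vanishes at all these points, and $p(x_j)\ge p(x)>0$. Log-concavity then gives $p(x')\le p(x)$, which proves the claim.

It remains to run the algorithm of~\cite{VGZC} on $u\mapsto\psi(r+Du)$, in the ball of radius $k(N+1)$ around the origin, for each of the $D^k$ remainders $r\in\{0,\dots,D-1\}^k$.
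\end{proof}

\subsection{The modulus along lines}\label{sec:lines}

The transfer theorem itself does not increase the modulus. For midpoints this identifies the best possible modulus for every matrix.

\begin{theorem}\label{thm:lines}
For $A\in\Z^{m\times n}$ and $M\in\N$, the following are equivalent.
\begin{enumerate}[a)]
\item For every $z\in\Z^n$ with $Az\in2M\cdot\Z^m$ there is an integer vector $w\sqsubseteq z$ with $Aw=Az/2$.
\item For all finitely supported log-concave sequences $f_1,\dots,f_n$ and all $b,v\in\Z^m$, the function~\eqref{eq:Z} satisfies $Z(b)^2\ge Z(b-Mv)\,Z(b+Mv)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement a) implies b) by~\eqref{eq:sep} and Theorem~\ref{thm:transfer} with $d=2Mv$ and $d'=Mv$. Conversely, given $z$, let $f_i$ be the indicator function of the interval between $0$ and $z_i$. Then $Z(0)$ and $Z(Az)$ are positive, and b) shows that $Z(Az/2)$ is positive.
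\end{proof}

Ligthart~\cite{Lig} establishes a) for matrices of bounded dual treedepth and bounded entries, with a modulus that is independent of their size. By Theorem~\ref{thm:lines}, the same modulus works for counting. We close with an example in which $M=2$.

\begin{corollary}
Let $(V,E)$ be a graph, and let $N(d)$ be the number of subsets of $E$ with degree sequence $d\in\Z^V$. Then $N(d)^2\ge N(d-2v)\,N(d+2v)$ for all $d,v\in\Z^V$.
\end{corollary}

\begin{proof}
We verify a) for the vertex-edge incidence matrix $A$ and $M=2$, using Petersen's Euler tour argument. Let $Az=4v$. Take $|z_e|$ copies of each edge $e$, carrying the sign of $z_e$. At each vertex $i$, pair positive with negative edge ends until only $4|v_i|$ ends of one sign remain. The pairing splits the copies into closed and open trails.

Regard the open trails as the edges of a multigraph, possibly with loops. Vertex $i$ has degree $4|v_i|$ in it, so every component has an Euler tour of even length. Select every second edge of each tour. The selected trails have $2|v_i|$ ends at $i$, and their paired edge ends cancel. Hence their signed sum $w$ satisfies $w\sqsubseteq z$ and $Aw=2v$. Now apply b) with all $f_e$ equal to the indicator function of $\{0,1\}$.
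\end{proof}

\end{document}
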